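# Stochastic Gradient Flow Beyond the Gronwall Time and its Sharp Error on a Cascade of Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long stochastic gradient flow (SGF) remains a valid model of stochastic gradient descent (SGD) when nothing is known about the critical points of the loss. For a learning rate $\gamma$, Gronwall's lemma stops at times of order $\log(1/\gamma)$. We assume that the sample losses have four bounded derivatives, and that the covariance of the fluctuations around gradient flow, accumulated over unit time, is uniformly positive definite. The second condition can always be enforced by adding weak isotropic noise to both dynamics. From any initial point, SGD and SGF can then be coupled to stay within $\sqrt\gamma$ of each other until time $t$, except with probability $\sqrt{\gamma t}$. These orders hold up to logarithms and to factors polynomial in the dimension and in the inverse covariance bound. For a fixed loss bounded from below, the coupling lasts until $t=\gamma^{-a}$ for every $a<5/4$, past the time $1/\gamma$ on which noise moves the parameters along flat minima. A planar cascade of saddles, tuned to $\gamma$ and $t$, shows that the error $\sqrt{\gamma t}$ is optimal up to logarithms for every model built from the training loss and the noise covariance alone.

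## 1 Introduction

Much of the theory of SGD replaces the algorithm by a diffusion, the stochastic gradient flow. Veiga, Remizova and Macris [1] use this model to compute the effect of noise on the test risk curve. They approximate SGF by Gaussian fluctuations around gradient flow (GF), give a formula for the covariance, and evaluate it for a linear model. They leave open how far the approach extends to landscapes with many minima and saddles, and what could be gained from higher-order or non-Brownian models.

On such landscapes the first difficulty is to justify SGF at all. Negative curvature amplifies errors exponentially, so the general guarantees expire after a time of order $\log(1/\gamma)$. Yet this is when noise begins to have a macroscopic effect. It takes a time $\log(1/\gamma)$ to choose a side of a saddle, and a time $1/\gamma$ to move along a valley of minima.

We show that the exponential amplification can be removed, and that the covariance of [1] is the quantity which makes this possible. There are three **main contributions**. Throughout, the sample losses have four bounded derivatives.

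**C1** We couple SGD and SGF from any initial point, for as long as the unit-time covariance stays above a level $\varepsilon$ (Theorem 1). Up to logarithms and a power of the dimension, the coupling fails with probability at most $\sqrt{\gamma G(t)/\varepsilon}$. Here $G(t)\le Ct$ is a root-mean-square version of the Gronwall exponent. No convexity, nondegeneracy of critical points, transversality or mixing is assumed.

**C2** For every loss bounded from below, we prove that SGF can meet only a limited amount of negative curvature (Theorem 2). If the covariance is uniformly positive definite, SGF therefore predicts the test risk of SGD, with vanishing error, for $\gamma^{-b}$ iterations for every $b<9/4$. Saddles may be degenerate and the set of minima may be singular.

**C3** We construct two planar data sets, depending on $\gamma$ and $t$, with the same training loss and the same noise covariance, whose SGD test risks differ by $\min(1,\sqrt{\gamma t})$ up to logarithms (Theorem 5). The dependence on $\gamma$ and $t$ in C1 is thus optimal, and the second-order SGF does no better in the worst case.

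**Relation to previous work –** Weak approximation of SGD on bounded time intervals is proved in [2], and strong diffusion approximations with a Gronwall factor go back to Kurtz [3]. Bounds uniform in time are known under strong convexity [4, 5]. For general losses, [5] reaches times of order $\log(1/\gamma)$. The time scale $1/\gamma$ is treated in [6] in the basin of a smooth manifold of minima with nondegenerate normal Hessian. Small-noise diffusions near hyperbolic saddles are studied in [7, 8], without comparison to SGD. The proportional high-dimensional limit on bounded time intervals is the subject of [9, 10]. We know of no earlier comparison of SGD and SGF on general landscapes over polynomially long times.

The proofs borrow several ideas. Steering one process towards another and paying with Girsanov's theorem is the method of generalized couplings [11, 12]; see also [13]. The closest use of it in discretization theory is the local error framework of Altschuler and Chewi [14]. Entropy bounds linear in time are familiar for Langevin algorithms, where injected Gaussian noise dominates the sampling noise [15]. Subsampled Markov chains whose innovations have smooth densities are compared with diffusions in [16]. Treating the mean and the size of a local error separately is Milstein's principle [17]. The two-trajectory argument in Lemma C.1 is adapted from Jin et al. [18].

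**Outline –** Section 2 defines the dynamics. Section 3 states the general results and explains the mechanism. Section 4 presents the cascade of saddles. Complete proofs are in the appendices.

## 2 Continuous-time modeling of SGD

Let $f_1,\dots,f_n\in C^4(\mathbb R^d)$ be the sample losses, $L=\frac1n\sum_i f_i$ the training loss and $H=\nabla^2L$. Our standing assumption is that, in operator norm,

$$\|\nabla^jf_i(x)\|\le B\qquad(1\le j\le4,\ 1\le i\le n,\ x\in\mathbb R^d).\tag{1}$$

Fix $0<\gamma\le1/3$ and put $\Lambda=\log(1/\gamma)$. Unless stated otherwise, the constants $C,c>0$ depend only on $B$. SGD is the recursion

$$\theta_{k+1}=\theta_k-\gamma\nabla f_{i_k}(\theta_k)+\gamma\sqrt\eta\,g_k,\tag{2}$$

with independent uniform indices $i_k$ and independent standard Gaussian vectors $g_k$. The parameter $\eta\in[0,1/d]$ is the regularization of the covariance used in [1], and **$\eta=0$, plain SGD, is allowed**. Mini-batches are covered by letting the $f_i$ be batch averages.

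Write $\Sigma=\frac1n\sum_i(\nabla f_i-\nabla L)(\nabla f_i-\nabla L)^\top$ and $\Omega=\Sigma+\eta I$. SGF is the solution of

$$dX_s=-\nabla L(X_s)\,ds+\sqrt\gamma\,\sigma(X_s)\,dW_s,\qquad X_0=\theta_0,\tag{3}$$

where $\sigma\sigma^\top=\Omega$. Its law does not depend on the square root. We take the columns of $\sigma$ to be the vectors $n^{-1/2}(\nabla L-\nabla f_i)$, followed by the columns of $\sqrt\eta I$. In Hilbert–Schmidt norm, $\sigma$ is then bounded by $C$ and $C$-Lipschitz.

Let $\varphi_s(x)$ be GF started at $x$. Its propagator solves $\partial_sU(s,r)=-H(\varphi_s(x))U(s,r)$ with $U(r,r)=I$. The covariance found in [1] is

$$\Gamma_s(x)=\int_0^sU(s,r)\,\Omega(\varphi_r(x))\,U(s,r)^\top dr.\tag{4}$$

If $\Omega\succeq\omega I$ everywhere, then $\Gamma_1\succeq e^{-2B}\omega I$. But $\Gamma_1$ can be positive definite when $\Omega$ is singular, even for $d>n$. For instance, at a critical point where $\Omega=uu^\top$, it is enough that $u,Hu,\dots,H^{d-1}u$ span $\mathbb R^d$.

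## 3 General tracking theorem

Let $\nu(x)=\max\{0,-\lambda_{\min}(H(x))\}$ be the negative curvature at $x$. For $0<\varepsilon\le1$ and $t\ge1$ define

$$\tau_\varepsilon=\inf\{s:\lambda_{\min}(\Gamma_1(X_s))<\varepsilon\},$$

$$G(t)^2=t\Big(1+\gamma t+\mathbb E\int_0^{t\wedge\tau_\varepsilon}\big(\nu(X_s)^2+|\nabla L(X_s)|^2\big)ds\Big).\tag{5}$$

These quantities involve SGF only. By (1),

$$\max(1,\sqrt\gamma\,t)\le G(t)\le Ct.\tag{6}$$

**Theorem 1.** *Assume (1). For every $\theta_0$, $\varepsilon\in(0,1]$ and $t\ge1$, there is a coupling of (2) and (3) such that*

$$\mathbb P\Big(\max_{k\gamma\le t\wedge\tau_\varepsilon}|\theta_k-X_{k\gamma}|>C\sqrt\gamma\,\Lambda\Big)\le C\,d^6\Lambda^4\sqrt{\frac{\gamma\,G(t)}{\varepsilon}}.\tag{7}$$

A Gronwall estimate contains the factor $\exp\int_0^t\nu$. In (7), the root-mean-square analogue of this exponent appears under a square root.

**Feedback argument –** Over one unit of time, both dynamics are close to the Gaussian with covariance $\gamma\Gamma_1$. They can be coupled with an error of order $\gamma$, while the fluctuations themselves have size $\sqrt\gamma$. Before curvature can amplify this error, we absorb part of it into the next stretch of Brownian motion. Moving the endpoint by a vector $w$ costs a relative entropy $w^\top\Gamma_1^{-1}w/(2\gamma)$, which is at most of order $\gamma/\varepsilon$ when $|w|\approx\gamma$. These costs add over time, whereas Gronwall factors multiply. Where the gradient and the negative curvature are small, the errors are nearly centered and a much weaker feedback suffices. Appendices A and B give the details.

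### 3.1 Losses bounded from below

Equations (6) and (7) cover times $t\ll1/\gamma$. This just misses the slow motion along minima. To go further we use the gradient structure: each passage through negative curvature dissipates a definite amount of loss.

**Theorem 2.** *Assume (1), $\inf L>-\infty$ and $\varepsilon\ge\gamma\Lambda^8$. Put $E(t)=1+L(\theta_0)-\inf L+\gamma t$. Then, for $t\ge1$,*

$$G(t)\le C\Lambda\,t^{3/4}E(t)^{1/4}.\tag{8}$$

The proof is in Appendix C. The condition on $\varepsilon$ loses nothing, since (7) is trivial when it fails.

### 3.2 Test risk of SGD

Let the test risk $R$ be $1$-Lipschitz with $|R|\le1$, and write

$$\mathcal D(t)=\big|\mathbb ER(\theta_k)-\mathbb ER(X_t)\big|,\qquad t=k\gamma.$$

Theorems 1 and 2 immediately give the following.

**Corollary 3.** *Assume (1) and $\Gamma_1\succeq\varepsilon I$ everywhere, with $\varepsilon\in(0,1]$. For $t\ge1$,*

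$$\mathcal D(t)\le Cd^6\Lambda^5\Big(\frac\gamma\varepsilon\min\big\{t,\ t^{3/4}E(t)^{1/4}\big\}\Big)^{1/2},\tag{9}$$

*where $E(t)=\infty$ if $L$ is unbounded below.*

Fix a loss bounded from below and an initial point. If $\varepsilon$ is fixed, then $\mathcal D(t)\to0$ uniformly for $t\le\gamma^{-a}$, for every $a<5/4$. At $t=s/\gamma$ with $s$ fixed, the bound is $O(\Lambda^5\gamma^{1/8}\varepsilon^{-1/2})$. Hence $\varepsilon$ may vanish with $\gamma$. With $\eta=\gamma^{1/5}$, for example, the regularized dynamics agree on the slow time scale however degenerate $\Sigma$ is.

When the critical points are nondegenerate, the horizon is exponential. No condition on the connections between saddles is needed, and the initial point may lie on a stable manifold.

**Corollary 4.** *Fix $\theta_0$, $\eta$ and losses satisfying the assumptions of Corollary 3. Suppose that $L$ is bounded below, that its critical points are nondegenerate, and that $|\nabla L|$ is bounded away from zero outside a compact set. Then $\mathcal D(t)\le C\sqrt\gamma\,\Lambda^8$ for all $t\le e^{c/\gamma}$, with constants depending on the fixed data.*

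**Restarted Laplace approximation –** The same proof extends the Gaussian formula of [1] to general landscapes. Let $h=\gamma\lceil1/\gamma\rceil$. Along $\varphi_s(x)$, define the mean shift $m_s(x)$ by

$$\dot m_s=-Hm_s-\tfrac12\nabla^3L[\Gamma_s],\qquad m_0=0,\tag{10}$$

where $\nabla^3L[\Gamma]_a=\sum_{b,c}\partial_{abc}L\,\Gamma_{bc}$. Consider the Markov chain with transition law $\mathcal N\big(\varphi_h(x)+\gamma m_h(x),\gamma\Gamma_h(x)\big)$. It can replace SGD in (7), at the times that are multiples of $h$. Each of its steps stands for about $1/\gamma$ iterations.

## 4 Application to a cascade of saddles

### 4.1 Setting

We build a smooth Galton board in the plane, with coordinates $(y,z)$. Fix a smooth even function $V$ such that

$$V(y+1)=-V(y),\qquad V'>0\text{ on }(0,1),\qquad V(y)=V(0)+y^2/2\ \text{ for }|y|\le1/4.$$

Given $\gamma$ and $t\ge\Lambda^3$, put $P=\Lambda^3$ and $M=\lfloor t/P\rfloor$. Let $\chi(z)=1$ for $z\le P-1$. On each interval $[mP-1,mP]$, $1\le m\le M$, let $\chi$ switch between $1$ and $-1$ by a fixed smooth profile, and let it be constant elsewhere. Define

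$$L(y,z)=\chi(z)V(y)-bz,\qquad b=2+\sup|\chi'|\sup|V|.$$

As $z$ advances, each switch turns the valleys in $y$ into ridges, and the noise decides on which side the trajectory falls.

There are six samples,

$$f_{\alpha,\beta}=L-\alpha y-\beta z,\qquad\alpha\in(1,1,-2),\quad\beta\in(1,-1).\tag{11}$$

We take $\eta=0$ and $\theta_0=(0,P/2)$. Assumption (1) holds with $B$ independent of $\gamma$ and $t$, and $\Sigma=\operatorname{diag}(2,1)$. Let $R$ be a smooth, odd, nondecreasing, $1$-Lipschitz function of $y$, equal to $0$ on $[0,1/8]$ and to $1/2$ on $[7/8,\infty)$.

### 4.2 Test risk of SGD and SGF

**Theorem 5.** *For all small $\gamma$ and all $t=k\gamma\in[\Lambda^3,\gamma^{-2}]$, this model satisfies*

$$\mathbb ER(X_t)=0,\qquad\mathbb ER(\theta_k)\ge c\min\big\{1,\sqrt{\gamma t/\Lambda^3}\big\}.\tag{12}$$

*Replacing $\alpha$ by $-\alpha$ leaves $L$ and $\Sigma$ unchanged and reverses the sign of $\mathbb ER(\theta_k)$.*

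At each ridge, the skewness of the sampling noise biases the decision by order $\sqrt\gamma$. After $M$ ridges the mean displacement is of order $M\sqrt\gamma$, against a spread of $\sqrt M$. Appendix D makes this precise.

### 4.3 Discussion

For fixed $d$ and $\varepsilon$, (12) matches the first bound in (9) up to logarithms, over the whole range of times in which that bound is informative. Any prediction that uses only $L$ and $\Sigma$ makes an error of this size on one of the two data sets. This includes the second-order SGF of [2], whose error on bounded time intervals is $O(\gamma^2)$. A model with a better worst-case error must use more information about the noise, such as its third moment.

The loss in this example drops by an amount of order $t$. Theorem 2 shows that a bounded drop cannot produce the same failure at times close to $1/\gamma$.

## 5 Conclusion

For losses satisfying (1), positivity of the covariance (4) is enough for SGF to describe SGD through descent, escape from saddles and slow motion among minima. The geometry of the critical points enters only through the averaged quantity (5).

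Several limitations remain. We do not claim that the exponent $5/4$, or the power of $d$, is optimal. The bounds do not reach the scaling $\gamma\asymp1/d$ of [1]. They resolve effects of the noise larger than $\sqrt\gamma$, and so complement the $O(\gamma)$ corrections computed there. Finally, $\Gamma_1$ vanishes at interpolating minima when $\eta=0$, so in that regime plain SGD is covered only until $\tau_\varepsilon$.

# Appendices

In all proofs $\gamma$ is smaller than a constant depending on $B$. For larger $\gamma$, Theorems 1 and 2 follow from (6) by enlarging $C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C\gamma^{10}$.

We use the dimension-free martingale inequality [19, 20]

$$\mathbb P\big(\sup|M|>u\sqrt q\big)\le Ce^{-cu^2}.\tag{13}$$

It holds for an $\mathbb R^d$-valued martingale started at $0$ whose increments are bounded by numbers $b_k$ with $\sum b_k^2\le q$. It also holds for a continuous one whose total quadratic variation is at most $q$.

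## A Estimates over one unit of time

We need the following consequence of Zaitsev's theorem [21] and Strassen's coupling theorem. It is known with smaller powers of $d$.

*Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$. For every $u>0$, $S$ can be coupled with a centered Gaussian vector $S'$ of the same covariance so that*

$$\mathbb P(|S-S'|>u)\le c_1d^3\exp\big(-u/(c_2d^3b)\big),\tag{14}$$

*where $c_1,c_2$ are absolute constants.* No lower bound on the covariance is required.

**Lemma A.1 (local error).** *Let $d\le1/\gamma$ and $h=\gamma\lceil1/\gamma\rceil$. Start SGD and SGF at $x$. Each stays within $C\sqrt\gamma\Lambda$ of $\varphi_s(x)$ on $[0,h]$ w.o.p. The noise of SGD can be coupled with $W$ so that $\Delta=\theta_{h/\gamma}-X_h$ satisfies*

$$|\Delta|\le Cd^3\gamma\Lambda^2\ \text{w.o.p.},\qquad|\mathbb E\Delta|\le C\gamma\big(|\nabla L(x)|+\sqrt\gamma\big),\qquad\mathbb E|\Delta|^2\le C\gamma.\tag{15}$$

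*Proof.* Put $x_k=\varphi_{k\gamma}(x)$, $z_k=\theta_k-x_k$ and $Z_s=X_s-\varphi_s(x)$. By (13) and Gronwall's lemma on $[0,h]\subset[0,2]$, the suprema of $|z|$ and $|Z|$ are at most $C\sqrt\gamma\Lambda$ w.o.p., and at most $C\sqrt\gamma$ in $L^4$. This gives the first assertion and the last bound in (15).

Define the linearizations, both started at $0$, by

$$\bar z_{k+1}=(I-\gamma H(x_k))\bar z_k+\gamma(\nabla L-\nabla f_{i_k})(x_k)+\gamma\sqrt\eta\,g_k,$$

$$d\bar Z_s=-H(\varphi_s(x))\bar Z_s\,ds+\sqrt\gamma\,\sigma(\varphi_s(x))\,dW_s.$$

The difference $z-\bar z$ obeys the linear recursion with two forcing terms: a term $O(\gamma|z_k|^2+\gamma^2)$, and a martingale increment of norm at most $C\gamma|z_k|$. The equation for $Z-\bar Z$ has a forcing $O(|Z|^2)\,ds$ and a martingale with quadratic variation at most $C\gamma|Z|^2ds$. Stop when $|z|$ or $|Z|$ exceeds $C\sqrt\gamma\Lambda$ and apply (13). Both differences are then at most $C\gamma\Lambda^2$ w.o.p. By the fourth moment bounds, they are also at most $C\gamma$ in $L^2$.

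The vector $\bar Z_s$ is Gaussian with covariance $\gamma\Gamma_s$. The covariance of $\bar z_k$ follows a first-order discretization of the same equation, $\dot\Gamma=-H\Gamma-\Gamma H+\Omega$. Therefore it equals $\gamma\Gamma_{k\gamma}+O(\gamma^2)$ in trace norm.

Now $\bar z_{h/\gamma}$ is a sum of independent vectors of norm at most $C\gamma$, plus an independent Gaussian. Apply (14) to the former with $u=d^3\gamma\Lambda^2$. The Powers–Størmer inequality $\|A^{1/2}-A'^{1/2}\|_{HS}^2\le\|A-A'\|_{\rm tr}$ then couples the resulting Gaussian with $\bar Z_h$, within $C\gamma\Lambda$ w.o.p. Gluing these couplings proves the first bound in (15).

For the mean, the $L^2$ estimates give $\mathbb Ez_kz_k^\top=\gamma\Gamma_{k\gamma}+O(\gamma^{3/2})$ in trace norm, and likewise for $Z$. Since $|\nabla L(\varphi_s(x))|\le C|\nabla L(x)|$, we also have $x_{k+1}-x_k+\gamma\nabla L(x_k)=O(\gamma^2|\nabla L(x)|)$. Expanding $\nabla L$ to second order gives

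$$\mathbb Ez_{k+1}=(I-\gamma H(x_k))\mathbb Ez_k-\tfrac{\gamma^2}2\nabla^3L(x_k)[\Gamma_{k\gamma}]+O\big(\gamma^{5/2}+\gamma^2|\nabla L(x)|\big).$$

Comparison with (10) yields $\mathbb Ez_{h/\gamma}=\gamma m_h+O(\gamma^{3/2}+\gamma|\nabla L(x)|)$. The same expansion in continuous time yields $\mathbb EZ_h=\gamma m_h+O(\gamma^{3/2})$. Subtracting finishes the proof. ∎

The coupling can be chosen measurably in $x$. Take an optimal coupling of the two endpoints for the continuous cost $1\wedge\gamma^{-1}(|\Delta|-Cd^3\gamma\Lambda^2)_+$ [22, Corollary 5.22], and sample each noise conditionally on its endpoint.

**Lemma A.2 (steering).** *Let $1\le h\le2$ and $|e|\le\sqrt\gamma$. Let $v$ be a deterministic function on $[0,h]$ with $L^2$ norm $\|v\|\le C\sqrt\gamma$. Let $X$ solve (3) from $y-e$, and let*

$$dY_s=\big(-\nabla L(Y_s)+\sigma(Y_s)v_s\big)ds+\sqrt\gamma\,\sigma(Y_s)\,dW_s,\qquad Y_0=y,\tag{16}$$

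*with the same $W$. Take $U$ along $\varphi_s(y)$ and put $\mathcal Av=\int_0^hU(h,s)\sigma(\varphi_s(y))v_s\,ds$. Then w.o.p. both processes stay within $C\sqrt\gamma\Lambda$ of $\varphi_s(y)$, and*

$$|Y_h-X_h-U(h,0)e-\mathcal Av|\le C\sqrt\gamma\Lambda\,(|e|+\|v\|).\tag{17}$$

*If $\Gamma_1(y)\succeq\varepsilon I$, every $w\in\mathbb R^d$ equals $\mathcal Av$ for some $v$ with $\|v\|\le C|w|/\sqrt\varepsilon$.*

*Proof.* The first assertion follows from (13) and Gronwall's lemma. While it holds, $D=Y-X$ satisfies

$$dD_s=\big(-H(\varphi_s(y))D_s+\sigma(\varphi_s(y))v_s\big)ds+O(\sqrt\gamma\Lambda)(|D_s|+|v_s|)\,ds+dM_s,$$

where $M$ has quadratic variation at most $C\gamma|D_s|^2ds$.

Put $\varrho=|e|+\|v\|$. The solution $\bar D$ of the equation without the last two terms satisfies $|\bar D|\le C_1\varrho$ and $\bar D_h=U(h,0)e+\mathcal Av$. Stop when $|D|$ reaches $(C_1+1)\varrho$. By (13) and Gronwall's lemma, $|D-\bar D|\le C\sqrt\gamma\Lambda\varrho$ up to that time, w.o.p. This is less than $\varrho$, so the stopping does not occur, and (17) follows.

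For the last claim, take $v_s=\sigma(\varphi_s(y))^\top U(h,s)^\top\Gamma_h^{-1}w$. Then $\mathcal Av=w$ and $\|v\|^2=w^\top\Gamma_h^{-1}w$, while $\Gamma_h\succeq U(h,1)\Gamma_1U(h,1)^\top\succeq c\varepsilon I$. ∎

## B Proof of Theorem 1

Write $G=G(t)$ and $\pi=d^6\Lambda^4\sqrt{\gamma G/\varepsilon}$. We may assume $\pi\le1$. By (6), this implies

$$\varepsilon\ge\gamma\Lambda^8,\qquad d^3\Lambda^2\gamma^{1/4}\le1,\qquad t\le\gamma^{-3/2}.$$

Choose a minimal feedback rate and a tolerance,

$$\lambda=\min\{1,\Lambda^2G/t\},\qquad\delta=d^3\gamma\Lambda^3/\sqrt\lambda.$$

Then $\lambda\ge\sqrt\gamma\Lambda^2$ and $\delta\le\sqrt\gamma$.

### B.1 Construction of the tracking process

Divide time into blocks of length $h=\gamma\lceil1/\gamma\rceil$. We construct SGD and a continuous process $Y$, with $Y_0=\theta_0$, one block at a time. At the start of block $j$, put

$$y_j=Y_{jh},\qquad e_j=y_j-\theta_{jh/\gamma},\qquad a_j=\lambda+\nu(y_j)+|\nabla L(y_j)|\le C.$$

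Call block $j$ *admissible* if $(j+1)h\le t$ and $\Gamma_1(Y_s)\succeq\varepsilon I$ for all $s\le jh$. Call it *active* if it is admissible and

$$|e_i|\le\delta,\qquad a_i^2\delta^2\le\gamma\varepsilon\qquad\text{for all }i\le j.\tag{18}$$

On block $j$, couple the SGD noise with the increments of $W$ by Lemma A.1, at the point $\theta_{jh/\gamma}$. Let $\Delta_j$ be the resulting local error. Run (16) from $y_j$ with this $W$. On inactive blocks take $v=0$.

On an active block, let $U_j=U(h,0)$ be the propagator along $\varphi_s(y_j)$. Since $\nu$ is Lipschitz and $|\varphi_s(y_j)-y_j|\le C|\nabla L(y_j)|$, there is a constant $K=K(B)\ge1$ with

$$\|U_j\|\le\exp\int_0^h\nu(\varphi_s(y_j))\,ds\le e^{Ka_j}.$$

Choose the control $v^{(j)}$ of Lemma A.2 with $\mathcal Av^{(j)}=-(1-e^{-2Ka_j})U_je_j$. By (18),

$$\|v^{(j)}\|\le Ca_j|e_j|/\sqrt\varepsilon\le C\sqrt\gamma.\tag{19}$$

Conditionally on the earlier blocks, the SGD noise and the increments of $W$ each have their prescribed law. Hence $\theta$ is exactly SGD. Moreover $W$ is a Brownian motion for the filtration that reveals $W$ continuously and reveals the SGD noise at the end of each block. The control is adapted to this filtration.

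### B.2 The tracking error stays small

On an active block, (17) gives

$$e_{j+1}=p_j+r_j-\Delta_j,\qquad p_j=e^{-2Ka_j}U_je_j.$$

The vector $p_j$ is known at the start of the block, and $|p_j|\le(1-ca_j)|e_j|$. Conditionally w.o.p.,

$$|r_j|\le C\sqrt\gamma\Lambda\,(1+a_j/\sqrt\varepsilon)|e_j|\le Ca_j|e_j|/\Lambda,$$

where we used $a_j\ge\sqrt\gamma\Lambda^2$ and $\varepsilon\ge\gamma\Lambda^8$.

Replace $\Delta_j$ by zero when the first bound in (15) fails, subtract the conditional mean, and call the result $\Delta_j'$. By the other two bounds in (15), the subtracted mean has norm at most $C\gamma a_j$. Thus, conditionally w.o.p.,

$$e_{j+1}=p_j+r_j'-\Delta_j',\qquad|r_j'|\le Ca_j\big(|e_j|/\Lambda+\gamma\big).$$

Here $\Delta_j'$ is a martingale difference, and always $|\Delta_j'|\le Cd^3\gamma\Lambda^2=C\delta\sqrt\lambda/\Lambda$.

Expanding the square,

$$|e_{j+1}|^2\le(|p_j|+|r_j'|)^2+|r_j'|^2+2|\Delta_j'|^2-2p_j\cdot\Delta_j'.$$

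For small $\gamma$, $|p_j|+|r_j'|\le(1-ca_j)|e_j|+Ca_j\gamma$. By convexity its square is at most $(1-ca_j)|e_j|^2+C\gamma^2$. The term $|r_j'|^2$ is absorbed by decreasing $c$ and increasing $C$. Since $a_j\ge\lambda$,

$$|e_{j+1}|^2\le(1-c\lambda)|e_j|^2+C\lambda\delta^2/\Lambda^2+\xi_j,\qquad\xi_j=-2p_j\cdot\Delta_j'.$$

Set $\xi_j=0$ on inactive blocks. The $\xi_j$ are martingale differences bounded by $C\delta^2\sqrt\lambda/\Lambda$. As long as all earlier blocks are active,

$$|e_j|^2\le C\delta^2/\Lambda^2+\sum_{i<j}(1-c\lambda)^{j-1-i}\xi_i.$$

By Azuma's inequality, the sum exceeds $\delta^2/2$ with probability at most $e^{-c\Lambda^2}$.

There are at most $\gamma^{-2}$ blocks. Outside an event of probability $C\gamma^8$, therefore, every active block ends with $|e_{j+1}|\le\delta$. By Lemmas A.1 and A.2, we may also require that $\theta$ and $Y$ stay within $C\sqrt\gamma\Lambda$ of each other throughout every block that starts with $|e_j|\le\delta$.

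### B.3 The tracking process is almost SGF

Put $\widetilde W=W+\gamma^{-1/2}\int v\,ds$. The control has bounded $L^2$ norm by (19). Girsanov's theorem gives an equivalent measure $\widetilde{\mathbb P}$ under which $\widetilde W$ is a Brownian motion. Under $\widetilde{\mathbb P}$, the process $Y$ is exactly SGF.

Let $S=\sum a_j^2$, summed over admissible blocks. This is a function of $Y$ alone, and

$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\frac1{2\gamma}\widetilde{\mathbb E}\sum_j\|v^{(j)}\|^2\le\frac{C\delta^2}{\gamma\varepsilon}\widetilde{\mathbb E}S.\tag{20}$$

The functions $\nu$ and $|\nabla L|$ are Lipschitz. Hence, on each block,

$$a_j^2\le C\lambda^2+C\int_{jh}^{(j+1)h}(\nu^2+|\nabla L|^2)(Y_s)\,ds+C\gamma\sup_{s\le h}\Big|\int_{jh}^{jh+s}\sigma(Y)\,d\widetilde W\Big|^2.$$

The last term has expectation at most $C\gamma$. All admissible blocks, except at most one, end by time $t\wedge\tau_\varepsilon$. Therefore $\widetilde{\mathbb E}S\le C(\lambda^2t+G^2/t)$. Since $cG\le\lambda t\le\Lambda^2G$,

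$$\frac{\delta^2}{\gamma\varepsilon}\widetilde{\mathbb E}S\le\frac{Cd^6\gamma\Lambda^6}\varepsilon\Big(\lambda t+\frac{G^2}{\lambda t}\Big)\le C\pi^2.\tag{21}$$

Pinsker's inequality gives $\|\widetilde{\mathbb P}-\mathbb P\|_{TV}\le C\pi$. By (21) and Markov's inequality, $\widetilde{\mathbb P}(\delta^2S>\gamma\varepsilon)\le C\pi^2$, so this event has $\mathbb P$-probability at most $C\pi$.

Off this event, the second condition in (18) holds on all admissible blocks. By Section B.2, with probability $1-C\pi$ every admissible block is active, and $\theta$ stays within $C\sqrt\gamma\Lambda$ of $Y$ until $t\wedge\tau_\varepsilon(Y)$.

Finally, the law of $Y$ under $\mathbb P$ is within $C\pi$ of the law of SGF in total variation. A maximal coupling provides an SGF $X$ that equals $Y$ on $[0,t]$ with probability $1-C\pi$. This proves (7). ∎

At block times, the only property of SGD that we used is (15). The endpoint $\varphi_h(x)+\gamma m_h(x)+\bar Z_h$ also satisfies (15), by the proof of Lemma A.1. This proves the statement about the restarted Laplace approximation.

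## C Time spent in negative curvature

**Lemma C.1.** *Let $\Gamma_1(x)\succeq\varepsilon I$ with $\varepsilon\ge\gamma\Lambda^8$, and let $\nu=\nu(x)\ge\gamma^{1/4}\Lambda$. Put $T=1+3\Lambda/\nu$. Then SGF started at $x$ satisfies*

$$\mathbb E\int_0^T|\nabla L(X_s)|^2ds\ge c\nu^3/\Lambda^3.$$

*Proof.* Since $\nu\le B$, we have $T\le C\Lambda/\nu\le C\gamma^{-1/4}$. Let $u$ be a unit vector with $H(x)u=-\nu u$. Apply Lemma A.2 on $[0,1]$, with $e=0$ and $\mathcal Av=\gamma^2u$, and continue $Y$ without control afterwards. Then $D=Y-X$ satisfies

$$|D_1-\gamma^2u|\le\gamma^2/10\quad\text{w.o.p.}\tag{22}$$

Also $\|v\|\le C\gamma^{3/2}$. By Girsanov's theorem and Pinsker's inequality, the laws of $X$ and $Y$ differ by at most $C\gamma$ in total variation.

Put $r=c_0/T$, with $c_0$ small. Let $\zeta$ be the first time that either process leaves the ball of radius $r$ around $x$. Condition on a history up to time $1$ for which $\zeta>1$ and (22) holds. On $[1,\zeta]$, the process $\widehat D_s=e^{-\nu(s-1)}D_s$ satisfies

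$$d\widehat D_s=-(H(x)+\nu I)\widehat D_s\,ds+O(r|\widehat D_s|)\,ds+dM_s,$$

where $M$ has quadratic variation at most $C\gamma|\widehat D_s|^2ds$. Since $H(x)+\nu I\succeq0$, Itô's formula gives $\mathbb E|\widehat D_{s\wedge\zeta}|^2\le4\gamma^4$ for $s\le T$. Since this matrix annihilates $u$,

$$\mathbb E\big|u\cdot(\widehat D_{T\wedge\zeta}-D_1)\big|\le C(rT+\sqrt{\gamma T})\gamma^2\le\gamma^2/100.$$

So $u\cdot\widehat D_{T\wedge\zeta}\ge\gamma^2/2$ with conditional probability at least $0.9$. On that event $\zeta\le T$, since otherwise $|D_T|\ge e^{3\Lambda}\gamma^2/2>2r$.

Hence $\mathbb P(\zeta\le T)\ge0.8$. As $X$ and $Y$ have nearly the same law, $X$ itself leaves the ball by time $T$ with probability at least $1/3$. Its martingale part exceeds $r/2$ with probability at most $C\gamma T/r^2\le C\gamma^{1/4}$. Thus $\int_0^T|\nabla L(X_s)|\,ds\ge r/2$ with probability at least $1/4$. By Cauchy–Schwarz, the integral of the square is then at least $r^2/(4T)\ge c\nu^3/\Lambda^3$. ∎

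*Proof of Theorem 2.* Write $E=E(t)$. Itô's formula for $L(X_s)$ gives

$$\mathbb E\int_0^{t+C\gamma^{-1/4}}|\nabla L(X_s)|^2ds\le CE.\tag{23}$$

Fix $\mu\ge\gamma^{1/4}\Lambda$. Open a time window when $X$ first enters the closed set $\{\nu\ge\mu,\ \Gamma_1\succeq\varepsilon I\}$, and give it the length $T$ of Lemma C.1. After it closes, repeat.

The windows are disjoint, have length at most $C\Lambda/\mu$, and cover all visits to the set. By the strong Markov property, each contributes at least $c\mu^3/\Lambda^3$ to (23) in conditional expectation. The expected number of windows opened by time $t$ is therefore at most $CE\Lambda^3/\mu^3$, and

$$\mathbb E\int_0^{t\wedge\tau_\varepsilon}\mathbf 1\{\nu(X_s)\ge\mu\}\,ds\le\min\{t,\ CE\Lambda^4/\mu^4\}.\tag{24}$$

For $\mu<\gamma^{1/4}\Lambda$ this holds trivially, because $t\le E/\gamma$.

Integrating (24) against $2\mu\,d\mu$ gives $\mathbb E\int_0^{t\wedge\tau_\varepsilon}\nu^2\le C\Lambda^2\sqrt{tE}$. The other terms in the bracket of (5) are at most $C\min(t,E)\le C\sqrt{tE}$. This proves (8). ∎

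*Proof of Corollary 4.* Constants now depend on the fixed data. Choose $r$ so that the balls of radius $4r$ around the local minima are disjoint, and $L$ is strongly convex on each. Let $\mathcal N$ be the union of the balls of radius $r$. Outside $\mathcal N$ we have $\nu+|\nabla L|\ge c$.

Start SGF anywhere in $\{L\le L(\theta_0)+1\}$. By (23) and (24), its expected time outside $\mathcal N$ during $[0,1/\gamma]$ is at most $C\Lambda^4$. It therefore hits $\mathcal N$ within time $C'\Lambda^4$ with probability at least $1/2$. By Itô's formula and (13), SGF started at $\theta_0$ stays in this sublevel set until time $\Lambda^6$ w.o.p. By the Markov property, it hits $\mathcal N$ before that time w.o.p.

Near a minimum $q$, put $F(x)=\exp(a|x-q|^2/\gamma)$ with $a$ small. Strong convexity and the sub-Gaussian increments of (2) give

$$\mathbb E[F(\theta_{k+1})\mid\theta_k]\le F(\theta_k)e^{-c|\theta_k-q|^2+C\gamma}\le F(\theta_k)+C,$$

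$$\mathbb E[|\theta_{k+1}-q|^2\mid\theta_k]\le(1-c\gamma)|\theta_k-q|^2+C\gamma^2.$$

Itô's formula gives the analogous bounds for SGF. By the first bound and optional stopping, either process started within $ir$ of $q$, for $i\le3$, stays within $(i+1)r$ until time $e^{c/\gamma}$, except with probability $e^{-c/\gamma}$. By the second, after a further time $C\Lambda$ its expected test risk is $R(q)+O(\sqrt\gamma)$.

Theorem 1 with $t=\Lambda^7$ proves the claim up to that time. It also shows that, at a grid time next to $\Lambda^6$, both processes lie within $3r$ of the same minimum, except with probability $C\sqrt\gamma\Lambda^8$. Applying the preceding paragraph to each process separately covers all later times. ∎

## D Cascade of saddles: details of derivations

The variable $\alpha$ in (11) has mean $0$, variance $2$ and third moment $-2$. Let $\alpha_k$ be independent copies of it.

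**Lemma D.1.** *Let positive weights $w_k$ satisfy*

$$c\le\sum w_k^2\le C,\qquad\max w_k\le C\sqrt\gamma,\qquad\sum w_k^3\ge c\sqrt\gamma.$$

*Suppose that, for every $u\in[\gamma^{30},c\sqrt\gamma]$, at least $c/\gamma$ of them lie in $[u/2,u]$. Then, for small $\gamma$, the sum $Z=\sum w_k\alpha_k$ satisfies*

$$\sup_x\mathbb P(|Z-x|\le r)\le C'r\quad(r\ge\gamma^{20}),\qquad\mathbb P(Z>0)\ge\tfrac12+c'\sqrt\gamma.$$

*Proof.* Let $\psi$ be the characteristic function of $Z$, and put $s^2=\mathbb EZ^2$. For $|\omega|\le c_0/\sqrt\gamma$ with $c_0$ small, expanding the logarithm of each factor gives $|\psi(\omega)|\le e^{-c\omega^2}$ and

$$\Big|\psi(\omega)-e^{-s^2\omega^2/2}\big(1-\tfrac i6\omega^3\mathbb EZ^3\big)\Big|\le C\gamma(\omega^4+\omega^6)e^{-c\omega^2}.$$

For $c_0/\sqrt\gamma\le|\omega|\le\gamma^{-20}$, take $u=c_1/|\omega|$ with $c_1$ small. Each weight in $[u/2,u]$ contributes a factor of modulus at most $e^{-c}$. Hence $|\psi(\omega)|\le e^{-c/\gamma}$.

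Esseen's concentration inequality [23] bounds $\mathbb P(|Z-x|\le r)$ by $Cr\int_{|\omega|\le1/r}|\psi|$, which proves the first claim. Esseen's smoothing inequality [23], with cutoff $1/\gamma$, gives

$$\mathbb P(Z\le0)=\frac12+\frac{\mathbb EZ^3}{6\sqrt{2\pi}\,s^3}+O(\gamma).$$

Since $\mathbb EZ^3=-2\sum w_k^3\le-c\sqrt\gamma$, the second claim follows. ∎

*Proof of Theorem 5.* The reflection $y\mapsto-y$ preserves $L$, $\Sigma$ and $\theta_0$, and exchanges the two data sets. Since $R$ is odd, it only remains to prove the lower bound for SGD. The recursion is

$$y_{k+1}=y_k-\gamma\chi(z_k)V'(y_k)+\gamma\alpha_k,\qquad z_{k+1}=z_k+\gamma\big(b-\chi'(z_k)V(y_k)+\beta_k\big).$$

The speed of $z$ always lies in $[1,2b]$. Let cycle $m$ run from the passage of $z$ through $(m-\frac12)P$ to its passage through $(m+\frac12)P$. All $M$ cycles are complete by time $t$.

We claim the following. If a cycle starts within $1/8$ of a valley $y=N$, then conditionally on the past it ends within $1/8$ of $N\pm1$ w.o.p., and it ends near $N+1$ with probability at least $\frac12+c\sqrt\gamma$. By the symmetry $(y,z)\mapsto(y+1,z+P)$, it suffices to treat the first cycle, with $N=0$, $|y_0|\le1/8$ and $z_0=P/2+O(\gamma)$.

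*Before and during the switch.* Define a comparison chain by $\hat y_0=0$, $\hat z_0=z_0$ and

$$\hat y_{k+1}=(1-\gamma\chi(\hat z_k))\hat y_k+\gamma\alpha_k,\qquad\hat z_{k+1}=\hat z_k+\gamma\big(b-\chi'(\hat z_k)V(0)+\beta_k\big).$$

Let $k_0$ be the first step with $\hat z_k\ge P-1$, and put $k_1=k_0+\lceil2/\gamma\rceil$. These times, and the whole path $\hat z$, are independent of the $\alpha_k$.

Until $k_0$ we have $z=\hat z$, and $|y|\le1/4$ w.o.p. Since $k_0\gamma\ge c\Lambda^3$, contraction gives $|y_{k_0}-\hat y_{k_0}|\le\gamma^{10}$. On $[k_0,k_1]$, (13) gives $|y|,|\hat y|\le C\sqrt\gamma\Lambda$ w.o.p. Using $V(y)-V(0)=y^2/2$ and Gronwall's lemma twice, we get, on this interval,

$$|z-\hat z|\le C\gamma\Lambda^2,\qquad|y-\hat y|\le C\gamma^{3/2}\Lambda^3.$$

At step $k_1$ both chains have completed the switch.

*After the switch.* Now $y_{k+1}=(1+\gamma)y_k+\gamma\alpha_k$ while $|y_k|\le1/4$. Put

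$$Z=\gamma^{-1/2}\hat y_{k_1}+\sqrt\gamma\sum_{i\ge0}(1+\gamma)^{-i-1}\alpha_{k_1+i},$$

and define $Z'$ in the same way with $y_{k_1}$ in place of $\hat y_{k_1}$. Then $|Z-Z'|\le C\gamma\Lambda^3$ w.o.p.

Given the $\beta_k$, the variable $Z$ is a weighted sum of the $\alpha_k$. Its weights are positive, at most $C\sqrt\gamma$, and decay exponentially in $\gamma|k-k_1|$. The geometric weights with $k\ge k_1$ already give the lower bounds and the counting condition of Lemma D.1. The lemma therefore applies to $Z$. Given the history up to $k_1$, it also applies to the series in $Z'$. It follows that

$$|Z'|\ge\gamma^{20}\ \text{w.o.p.},\qquad\mathbb P(Z'>0)\ge\tfrac12+c'\sqrt\gamma-C\gamma\Lambda^3.$$

Until $y$ leaves $[-1/4,1/4]$,

$$y_{k_1+j}=(1+\gamma)^j\sqrt\gamma\,Z'-\gamma\sum_{i\ge j}(1+\gamma)^{j-i-1}\alpha_{k_1+i}.$$

The last term is at most $\sqrt\gamma\Lambda$ in absolute value for all $j\le22\Lambda/\gamma$, w.o.p. Hence $y$ leaves the interval within time $22\Lambda$, on the side given by the sign of $Z'$. It then follows $\dot y=V'(y)$ to within $1/16$ of $\pm1$ in bounded time, and stays within $1/8$ of that valley until the cycle ends, w.o.p. This proves the claim. After the last cycle, $y$ likewise stays in its valley until time $t$.

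*Accumulation.* Outside an event of probability $C\gamma^8$, the successive valleys form a nearest-neighbor walk $N_m$, and $R(\theta_k)=\frac12\operatorname{sign}N_M$. By the claim, this walk can be coupled to dominate a walk $S_m$ whose steps are independent and equal to $+1$ with probability $p=\frac12+c\sqrt\gamma$.

As a function of $p$, $\mathbb E\operatorname{sign}S_M$ is increasing and vanishes at $1/2$. By Stirling's formula, its derivative is at least $c\sqrt M$ when $|p-\frac12|\le1/(4\sqrt M)$. Therefore $\mathbb ER(\theta_k)\ge c\min(1,\sqrt{\gamma M})-C\gamma^8$. Since $M\ge t/(2\Lambda^3)$, this proves (12). ∎

## References

[1] R. Veiga, A. Remizova, N. Macris. Stochastic gradient flow dynamics of test risk and its exact solution for weak features. arXiv:2402.07626.

[2] Q. Li, C. Tai, W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *J. Mach. Learn. Res.* 20, 2019.

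[3] T. G. Kurtz. Strong approximation theorems for density dependent Markov chains. *Stochastic Process. Appl.* 6, 1978.

[4] Y. Feng, T. Gao, L. Li, J.-G. Liu, Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.

[5] L. Li, Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.

[6] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[7] Y. Bakhtin. Noisy heteroclinic networks. *Probab. Theory Related Fields* 150, 2011.

[8] N. V. Dang, G. Rivière. Pollicott–Ruelle spectrum and Witten Laplacians. arXiv:1709.04265.

[9] Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

[10] S. Nishiyama, M. Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320.

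[11] M. Hairer, J. C. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

[12] A. Kulik, M. Scheutzow. Well-posedness, stability and sensitivities for stochastic delay equations: a generalized coupling approach. *Ann. Probab.* 48, 2020.

[13] A. Ni. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718.

[14] J. M. Altschuler, S. Chewi. Shifted composition III: local error framework for KL divergence. Preprint, 2024.

[15] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

[16] V. Konakov, E. Mammen, J. Woerner. Statistical convergence of Markov experiments to diffusion limits. *Bernoulli* 20, 2014.

[17] G. N. Milstein, M. V. Tretyakov. *Stochastic Numerics for Mathematical Physics*. Springer, 2004.

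[18] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM* 68, 2021.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[20] O. Kallenberg, R. Sztencel. Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields* 88, 1991.

[21] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 1987.

[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[23] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
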